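# Whether to observe at finite intervals is undecidable, even under small support-preserving perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a Markov decision process with observation costs, the decision maker must pay to learn the current state. Hansen (1997) gave a policy iteration algorithm that solves a discounted problem of this kind exactly when it is optimal to observe at finite intervals. This report shows that no algorithm can tell which problems have that property, and that the obstacle is not a coincidence among the numerical data.

For every rational discount factor we give a radius $\eta>0$ and a reduction from the halting problem that uses two unobserved actions and one observation action. The reduction stays correct when every reward, the observation cost, the discount factor and every nonzero transition probability are changed arbitrarily by up to $\eta$. Impossible transitions must remain impossible. The radius does not depend on the machine. We also give a single model, and a neighborhood of it in the same sense, in which every problem with rational data is in Hansen's class, yet the boundary of the class fills more than 99% of the volume. The proofs make an optimal policy cancel the perturbation by feedback and then carry out a computation.

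## 1 Introduction

A decision maker who must pay for information has two things to decide: how to act, and when to look. When an observation reveals the state exactly, a policy can be written as a table that assigns to each observed state a sequence of actions. If each of these sequences ends in another observation, the table is finite. Hansen (1997) singled out the partially observable Markov decision processes (POMDPs) with an optimal policy of this form and gave an algorithm that solves them exactly. We call them *Hansen's class*. Later work has added heuristics and learning methods (Krale, Simão, & Jansen, 2023), numerical schemes (Reisinger & Tam, 2022), and sufficient conditions for a truncated policy to be optimal (Kapoor & Nair, 2025).

The class is defined by a property of the solution, so a user does not know in advance whether a problem belongs to it. Hansen's experiments suggest a reassuring picture. As the observation cost rises, running time grows slowly until the problem is close to the boundary of the class, and only then explodes. One might hope that the boundary is thin and that all other problems can be classified.

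Known undecidability results leave room for this hope. Madani, Hanks, and Condon (2003) proved that one cannot decide whether the optimal discounted value of an unobservable MDP exceeds a threshold. But discounted values can be approximated, so that question is decidable unless the value equals the threshold, and a random change in the rewards removes the difficulty. Elsewhere, too, pathological behavior often disappears under perturbation. This happens in linear programming (Spielman & Teng, 2004), in classes of discounted games (Loff & Skomra, 2024), and in the verification of hybrid systems (Asarin & Bouajjani, 2001). Markov chains switched by a prescribed threshold rule can be chaotic, but irreducible ones are almost always asymptotically periodic (Chazelle, 2018).

We show that the hope fails. Call a perturbation *support-preserving* if it leaves unchanged which transitions are possible. We prove two theorems.

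1. For each rational discount factor, membership in Hansen's class is undecidable even for problems whose answer is unchanged by all support-preserving perturbations of a fixed size. The same holds for the existence of an optimal finite-state controller. Among problems that lie this fixed distance inside the class, the optimal interval between observations has no computable bound.
2. There is one model in whose support-preserving neighborhood the class is dense but has arbitrarily small relative volume. The rest of the neighborhood is boundary. No algorithm decides membership for almost every problem in this neighborhood.

Both results concern exact optimality. They do not obstruct the computation of near-optimal policies.

The closest earlier theorem we know is due to Fijalkow, Gimbert, Horn, and Oualhadj (2014). They show that the value 1 problem for probabilistic automata remains undecidable when the nonzero probabilities are left unspecified. That problem has neither discounting nor running rewards, and these create the main difficulty here. A prize at the end of a computation of length $t$ is worth $\beta^t$, whereas perturbed rewards affect the choice of action from the first step. Rewarding the decision maker for presenting a halting computation therefore does not work.

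Our construction instead makes an optimal policy drive its own information state toward an exact tie between actions, wherever the perturbation has put that tie. A vanishing amount of probability then breaks the tie at each step and runs a counter machine. If the machine halts, this probability is amplified until an observation becomes worth its cost. We borrow two devices from the theory of probabilistic automata. One is to represent counters by powers of a coin's bias (Freivalds, 1981; Condon & Lipton, 1989). The other is to reuse a single coin so that its bias does not matter (Fijalkow et al., 2014).

Section 2 defines the model. Section 3 gives the construction and proves the theorems. Section 4 shows the tie-seeking behavior in a three-state example.

## 2 Model

An *instance* has a finite state set $S$, a finite set of *blind* actions, and an observation action $O$. A blind action has a stochastic transition matrix and provides no information. The action $O$ leaves the state unchanged and reveals it. Every action takes one time step and earns an unobserved reward $r(s,a)$; the reward for $O$ is minus the observation cost. Rewards are discounted by $\beta\in(0,1)$. An *information state* $\pi$ is a probability distribution on $S$, written as a row vector.

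A *plan* is either a finite sequence of blind actions followed by $O$, or an infinite sequence of blind actions. Let $\alpha_w(s)$ be the return from state $s$ for executing plan $w$ and acting optimally after its observation, if it has one. A plan is optimal at $\pi$ if it maximizes $\pi\alpha_w$. We use two standard facts. Optimal plans exist, and every tail of an optimal plan is optimal at the information state where that tail begins.

Let $\mathcal H$ be the set of instances in which every optimal plan from every state is finite. Hansen's condition could also be read as requiring only *some* finite optimal plan from each state. The two readings agree on all instances constructed in Section 3.

An instance is in $\mathcal H$ exactly when, at each state, the optimal value strictly exceeds the best value attainable without $O$. Both values are continuous in the data and can be approximated to any accuracy. Hence $\mathcal H$ is open, and membership can be confirmed in finite time when it holds.

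An *$\eta$-perturbation* of an instance $I$ has the same states, actions and zero transition probabilities as $I$. Each of its transition probabilities, each of its rewards (including those of $O$), and its discount factor is within $\eta$ of the corresponding number in $I$. These perturbations form a polytope $N_\eta(I)$, which we equip with the uniform distribution.

An algorithm for instances with real data is a Turing machine that is told which transitions are possible and may read as many digits of the data as it wishes.

## 3 Construction

We first isolate the feedback rule that maintains a tie. We then describe a *skeleton* process that runs a counter machine, and turn the skeleton into an instance with two blind actions and a prescribed discount factor.

### 3.1 Maintaining a tie

Suppose a probability mass $m$ is still in motion and the rest has come to rest. Let $y$ be the amount by which the resting mass favors one action over another. The moving mass can control the choice only if $y$ stays small relative to $m$, even as $m$ tends to zero. We arrange that whenever a mass $\delta$ comes to rest, it lands where it opposes the action just chosen.

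**Lemma 1** *Let $0<\varepsilon\le\gamma/50$, $|y|\le\gamma m/2$ and $0\le\delta\le m/9$. Let $\sigma\in\{-1,1\}$ have the opposite sign to $y$ whenever $|y|>2\varepsilon m$. If $|y'-y-\sigma\gamma\delta|\le2\varepsilon\delta$, then $|y'|\le\gamma(m-\delta)/2$.*

*Proof.* We have $\sigma(y'-y)\in[\gamma\delta/2,\,2\gamma\delta]$. If $|y|>2\varepsilon m$, this gives $|y'|\le\max(|y|-\gamma\delta/2,\ 2\gamma\delta)$. Otherwise $|y'|\le2\varepsilon m+2\gamma\delta$. Now $|y|-\gamma\delta/2\le\gamma(m-\delta)/2$, and
$$2\varepsilon m+2\gamma\delta\le\left(\tfrac1{25}+\tfrac29\right)\gamma m\le\tfrac49\gamma m\le\gamma(m-\delta)/2.\qquad\square$$

Neither the comparison nor the correction has to be exact. Analog-to-digital converters based on redundant expansions tolerate imprecise comparisons for the same reason (Daubechies, DeVore, Güntürk, & Vaishampayan, 2006).

For the rest of Section 3, put $\gamma=10^{-3}$ and $\varepsilon=10^{-5}$.

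### 3.2 Counter machines

A *machine* has a finite program, a real parameter $\xi>0$, and three counters $n_1,n_2,n_3$ that start at zero. There are four kinds of instruction: add 1 to $n_i$, add $\xi$ to $n_3$, test $n_i$, and halt.

A test reports "zero" or "positive" and branches accordingly. After reporting "positive" it subtracts 1 from the counter. It must report "zero" if $n_i\le0$ and "positive" if $n_i\ge1$. Either report is allowed in between. Counters therefore always exceed $-1$.

A machine that never adds $\xi$ is *ordinary* and has a single run. Two ordinary counters can simulate any finite number of counters, and halting is undecidable for ordinary machines (Minsky, 1967). The parameter $\xi$ is needed only in Section 3.7.

### 3.3 The skeleton

The skeleton has three *moves*, called 0, 1 and 2, and two *exits*. Its states are:

- a start state $s_0$;
- four absorbing *bins* $(\sigma_1,\sigma_2)\in\{-1,1\}^2$;
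- three *pump* states $D,Z,H$;
- the *working* states described below.

Any transition under a move that we do not specify leaves the state unchanged.

The machine's program is compiled into a finite list of *lines*. Each line is a command, a probe, a wait or a test. For every line and every $i\in\{0,\dots,4\}$ there is a working state $(\text{line},i)$. The probability mass on these states is called *token $i$*. Each move takes a token to the next line unless we say otherwise. At a wait line, tokens advance only under move 1.

Tokens 1, 2 and 3 hold the counters. Token 0 is the reference against which they are measured, and token 4 is a spare reference. From $s_0$, every move leads to $D$ with probability $1/2$, and to each of the five token states at the first line with probability $1/10$.

Table 1 gives the rewards $R(x,k)$ for the moves. The first exit pays 3 on the pump and $-9$ elsewhere. The second exit pays 3 on bins and working states and $-9$ elsewhere.

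| State | Move 0 | Move 1 | Move 2 |
|---|---|---|---|
| bin $(\sigma_1,\sigma_2)$ | 0 | $\sigma_1\gamma$ | $\sigma_2\gamma$ |
| $Z$ | 0 | $-1$ | $-1$ |
| token at *command 0* | 0 | $-1$ | $-1$ |
| token at *command 1* | $-1$ | 0 | $-1$ |
| token at *command 2* | $-1$ | $-1$ | 0 |
| token at *probe 1* | 0 | 0 | $-1$ |
| token at *probe 2* | 0 | $-1$ | 0 |
| token at *wait* | 0 | 1 | $-1$ |
| token $i$ at *test $i$* | 0 | 1 | $-1$ |
| token 0 at *test $i$* | 0 | $-0.95$ | $-1$ |
| other tokens at *test $i$* | 0 | 0 | $-1$ |
| all other states | 0 | 0 | 0 |

Table 1: Rewards for the moves of the skeleton.

The pump behaves as follows. Move 2 sends $D$ to $Z$. From $Z$, move 0 leads to $Z$ or $D$ with probability $1/2$ each, and move 1 leads to $H$. From $H$, move 0 leads to $D$, and move 1 leads to token 0 at the first line of the halting loop defined below.

The remaining working states are two *coins* $C$ and $C'$, a binary *address tree*, and a *spill path*. They are shared by all occurrences of the routine in Figure 1, which multiplies the mass of one token by the bias of a coin. Sharing ensures that the multiplier is the same each time, even after perturbation.

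A token that enters a shared state loses its place in the program, so the other tokens must tell it where to return. Give each occurrence of the routine a different $\ell$-bit name. The nodes of the address tree are the bit strings of length less than $\ell$, and moves 0 and 1 append a bit. The spill path counts $\ell$ moves and then records the outcomes of two probes.

> 1. *Command 0.* Token $i$ goes to the coin instead of the next line.
> 2. *Command 0.* Under move 0 the coin leads to the root of the address tree with probability $9/10$, and to the start of the spill path with probability $1/10$.
> 3. *$\ell$ commands* spell the name of this occurrence of the routine. On the last bit, the mass in the tree goes to token $i$ at the line of step 4.
> 4. *Probe 1.* The spilled mass records $\sigma_1=-1$ if move 1 is made, and $\sigma_1=1$ otherwise.
> 5. *Probe 2.* The spilled mass enters bin $(\sigma_1,\sigma_2)$, where $\sigma_2=-1$ if move 2 is made and $\sigma_2=1$ otherwise. Unless move 2 is made, the routine ends here.
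> 6. *Wait.*
> 7. *Command 0.*
>
> Figure 1: The lines of the routine Shrink($i$, coin).

The instructions are compiled as follows.

- "Add 1 to $n_i$" becomes Shrink($i,C$).
- "Add $\xi$ to $n_3$" becomes Shrink($3,C'$).
- "Test $n_i$" becomes a line *test $i$*. Move 1 leads to the zero branch. Move 0 leads through Shrink($j,C$) for each $j\in\{1,2,3,4\}\setminus\{i\}$, then through Shrink($0,C$), and then to the positive branch.
- "Halt" jumps to the *halting loop*, which repeats the three lines *command 2*, *wait*, *command 1*.

### 3.4 Two blind actions and any discount factor

Fix a rational $\beta_0\in(0,1)$ and put
$$K=\frac{10}{\beta_0^2},\qquad c=3K,\qquad M=\frac{2(c+4)}{\beta_0},\qquad \beta_1=\frac{1+\beta_0}{2},\qquad B=\frac{M+1}{1-\beta_1}.$$
Choose $L$ with $\beta_1^LB\le\varepsilon/3$. Then choose a rational $\eta>0$ such that $(L+3)\eta\le\varepsilon/3$ and $2\eta B\le1$, and such that $|\beta-\beta_0|\le\eta$ implies
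$$\beta_0/2\le\beta\le\beta_1\quad\text{and}\quad 9\,|\beta^2/\beta_0^2-1|\le\varepsilon/3.$$
None of these constants depends on the machine.

The instance has blind actions $a$ and $b$, observation cost $c$, and discount factor $\beta_0$. Assign one word of $\{a,b\}^3$ to each move. Assign the other five words to the exits, using both exits.

For each skeleton state $x$ there are states $(x,u)$, where $u$ is a word of length at most 2. We identify $x$ with $(x,\text{empty word})$. Blind actions append letters to $u$. The third letter completes the code of a move or exit $k$ and pays $R(x,k)/\beta_0^2$.

If $k$ is a move, a successor $x'$ is drawn as in the skeleton. The process then passes through a *delay line* of $L$ states ending in $x'$. There is one such line for each $x'\ne s_0$, and both blind actions advance along it. Call all the states described so far *inner*.

If $k$ is an exit, the process passes through another delay line of $L$ states and then enters $g_a$ or $g_b$ with probability $1/2$ each. These two states form a *guessing game*. Action $a$ pays $M$ at $g_a$ and $-M$ at $g_b$, and action $b$ does the reverse. Either action leads to $g_a$ or $g_b$ with probability $1/2$ each. All other rewards for blind actions are zero.

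Now fix any $\eta$-perturbation of this instance. All returns are at most $B$ in absolute value. Deterministic transitions remain deterministic. So the code of a move, followed by any $L$ blind actions, performs one step of the skeleton with perturbed probabilities.

For a nonnegative vector $v$ on skeleton states and a move $k$, let $Q(v,k)$ be the maximum of $v\alpha_w$ over plans $w$ that begin with the code of $k$ and then $L$ blind actions. Write $R_k$ for the vector $R(\cdot,k)$.

**Lemma 2** *In every $\eta$-perturbation the following hold.*

*(a) An optimal plan that takes an exit, or that starts from a state that is not inner, is finite.*

*(b) At an information state $\pi$ on skeleton states, every optimal plan begins either with an exit, or with a move that maximizes $Q(\pi,k)$ followed by $L$ blind actions. Moreover, $Q(0,k)=0$ and*
$$|Q(v,k)-Q(v',k)-(v-v')R_k|\le\varepsilon\|v-v'\|_1.\tag{1}$$

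*(c) If $\pi$ is concentrated on $s_0$, or gives the pump a mass in $[0.49,0.51]$, no optimal plan begins with an exit. If $\pi$ is concentrated on the pump, or on bins and working states, every optimal plan begins with an exit.*

*Proof.* (a) Without an observation, the information state in the guessing game is within $\eta$ of uniform in each coordinate. Any infinite plan there has a value of magnitude at most $\eta(2M+1)/(1-\beta)\le1$. Observing, guessing correctly and continuing blindly earns at least $\beta M-c-2\ge2$. So an infinite optimal plan cannot reach the game.

(b) From an inner state, the first $L$ steps complete at most one code and earn no reward from the game. Every policy therefore earns at most $9/\beta_0^2+L\eta+\beta^LB\le K$, and every infinite plan earns at least $-K$. Beginning with $O$ earns at most $-c+\eta+K<-K$. Hence an optimal plan never observes while the information state is on inner states. This proves the first claim.

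Each plan $w$ in the definition of $Q(\cdot,k)$ satisfies
$$|\alpha_w(x)-R(x,k)|\le9|\beta^2/\beta_0^2-1|+(L+3)\eta+\beta^{L+3}B\le\varepsilon$$
at every skeleton state $x$. Thus $Q(v,k)-vR_k$ is a maximum of linear functions with coefficients in $[-\varepsilon,\varepsilon]$, which gives (1).

(c) The same estimate shows that the best plan beginning with an exit $k$ has value within $\varepsilon$ of $\pi R_k$. (Observations during the delay have negative reward, so they do not affect the upper bound.) Every move has $|Q(\pi,k)|\le1+\varepsilon$. Under the first hypothesis, both exits have $\pi R_k\le3(0.51)-9(0.49)<-2$. Under the second, one exit has $\pi R_k=3$. $\square$

### 3.5 Simulation

Let $p$ and $q$ be the perturbed probabilities with which $C$ and $C'$ lead to the address tree. Each is a single entry of a transition matrix. Put
$$\xi=\frac{\log q}{\log p},\qquad\text{so that } q=p^\xi.$$

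**Lemma 3** *In every $\eta$-perturbation, each optimal plan from $s_0$ takes the tokens through a run of the machine with parameter $\xi$. The plan is finite if and only if that run halts. If every run halts, the instance is in $\mathcal H$.*

*Proof.* By Lemma 2(c), the plan begins with a move. This gives the pump a mass within $\eta$ of $1/2$, and token $j$ a mass $\mu_j$ within $\eta$ of $1/10$. Call such an information state *initial*. We follow an arbitrary optimal plan from an arbitrary initial state for as long as it takes no exit.

*The decision rule.* For an information state $\pi$ on skeleton states, let $m$ be the mass on working states and $z$ the mass on $\{Z,H\}$. Form the *resting vector* $\bar\pi$ by deleting the working mass and placing all the pump's mass on $D$. Define
$$y_k=Q(\bar\pi,k)-Q(\bar\pi,0),\qquad F_k=\sum_{x\text{ not a bin}}\pi(x)R(x,k).$$
The numbers $y_k$ are the exact preferences of the resting mass in the perturbed instance, with all future consequences included. The numbers $F_k$ can be read from Table 1.

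We have $\|\pi-\bar\pi\|_1=m+2z$ and $(\pi-\bar\pi)R_k=F_k$. So (1) gives
$$|Q(\pi,k)-Q(\bar\pi,0)-y_k-F_k|\le\varepsilon(m+2z).\tag{2}$$
We will maintain the invariant
$$|y_1|,\ |y_2|\le\gamma m/2.\tag{3}$$
It holds initially, because $\bar\pi$ is then supported on $D$, so that $|y_k|\le2\varepsilon$ by (1), while $m\ge0.49$. Since $\gamma m+2\varepsilon(m+2z)\le(m+z)/500$, inequalities (2) and (3) imply:
$$\text{move }k\text{ is not made if }F_{k'}-F_k>(m+z)/500\text{ for some move }k'.\tag{4}$$

*The induction hypothesis.* At the start of each routine and each test line, we claim that (3) holds, that $z=0$, and that all working mass is in the five tokens at that line. We also claim that token $j$ has mass $\mu_jp^{e_j}$, where
$$e_j>e_0-1\ \text{ for all }j,\qquad e_4\le e_0+1.\tag{5}$$
Finally, between instructions, $e_4=e_0$ and $n_i=e_i-e_0$ for $i=1,2,3$. All this holds initially with every $e_j=0$.

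By (5), $m\le5(\max_j\mu_j)p^{e_0-1}$, while tokens 0 and 4 each have mass at least $(\min_j\mu_j)p^{e_0+1}$. Since $p^2>0.8$ and $\min_j\mu_j>0.99\max_j\mu_j$, each of these two tokens has mass at least $m/7$.

*Steps 1–3 of a routine.* During these steps $m$ and $\bar\pi$ do not change, and $z=0$. At least one of tokens 0 and 4 is present at every command. The commanded move therefore leads each other move by at least $m/7$ in $F$, and by (4) it is made.

Token $i$ thus rejoins the others at step 4 with its mass multiplied by $p$ or $q$. Its exponent has increased by 1 or $\xi$, respectively. The spilled mass $\delta$ is at most $m/9$.

*Steps 4–5.* At probe $k$ we have $F_0=F_k=0$. The third move has $F=-(m-\delta)$ and is excluded by (4). By (2),
$$|Q(\pi,k)-Q(\pi,0)-y_k|\le2\varepsilon m.$$
So the recorded sign $\sigma_k$ is opposite to $y_k$ whenever $|y_k|>2\varepsilon m$. Both probes take place at the same $m$ and $\bar\pi$.

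The spilled mass then enters bin $(\sigma_1,\sigma_2)$. By (1), this changes $y_k$ by $\sigma_k\gamma\delta$, with error at most $2\varepsilon\delta$. The working mass becomes $m-\delta$. Lemma 1, applied for $k=1$ and $k=2$, shows that (3) is preserved.

*Steps 6–7.* If move 2 was made at step 5, the pump's mass is now in $Z$. At a wait line,
$$(F_0,F_1,F_2)=(0,\ m-z,\ -m-z).$$
By (4), move 2 is not made, move 0 is made only if $z\ge0.99m$, and move 1 is made only if $z\le1.01m$. Each move 0 multiplies $z$ by a factor in $[0.49,0.51]$ and leaves $m$ and $\bar\pi$ unchanged.

The wait therefore ends, with $Z$ empty and at most $1.01m$ in $H$. By (4), the command of step 7 is obeyed, and this mass returns to $D$.

*Tests.* At the line *test $i$* we have $F_0=0$ and $F_2=-m$, so move 2 is excluded. The ratio of the mass of token $i$ to that of token 0 is $(\mu_i/\mu_0)p^{n_i}$. This is at least $0.99$ if $n_i\le0$ and at most $0.91$ if $n_i\ge1$. In the first case $F_1\ge m/175$, and in the second $F_1\le-m/175$. By (4), the branch taken is one that the machine allows.

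On the positive branch $n_i>0$. Every exponent except $e_i$ is then increased by 1, with $e_0$ last. This subtracts 1 from $n_i$, leaves the other counters unchanged, and preserves (5) throughout. Additions also preserve (5), so the induction is complete.

Until the run halts, the pump's total mass keeps its initial value, and by Lemma 2(c) no exit is taken. If the run never halts, the plan is therefore infinite.

*The halting loop.* Suppose the run halts but the plan never takes an exit. By (4) and the analysis of the wait, each pass through the loop sends the pump's mass to $Z$, lets it decay to some $z\le1.01m$, and then transfers $z$ through $H$ to token 0.

The transfer removes $z$ from $D$ in the resting vector. By (1), each $y_k$ changes by at most $2\varepsilon z\le\gamma z/2$. Since $m$ increases by $z$, invariant (3) persists.

If the wait ends immediately, the whole pump is transferred. Otherwise its last move 0 was made with at least $0.99m$ in $Z$, so the transferred mass exceeds $m/3$. As $m$ cannot exceed 1, the pump is empty after finitely many passes. Lemma 2(c) now forces an exit, a contradiction. Hence an exit is taken, and the plan is finite by Lemma 2(a).

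*Other starting states.* Assume every run halts, and suppose some state has an infinite optimal plan. By Lemma 2(a), the state is inner and the plan takes no exit. If the state has the form $(s_0,u)$, the plan reaches an initial information state, and we have just shown that it must then be finite.

Otherwise, on completing the current code or delay, the plan reaches either a single skeleton state other than $s_0$ or the successor distribution of such a state. Each of these is concentrated on the pump, or on bins and working states. Lemma 2(c) again forces an exit. $\square$

Dividing all rewards by $M$ changes no optimal plan. From now on we do this and replace $\eta$ by $\eta/M$. The unperturbed rewards then lie in $[-1,1]$, Lemma 3 still holds, and $\eta$ still depends only on $\beta_0$.

### 3.6 Undecidability

**Theorem 1** *For every rational $\beta_0\in(0,1)$ there is an $\eta>0$ with the following property. From any ordinary counter machine one can compute a rational instance $I$, with discount factor $\beta_0$, rewards in $[-1,1]$, two blind actions and a constant observation cost, such that:*

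1. *If the machine halts, every $\eta$-perturbation of $I$ is in $\mathcal H$. In each of them, every optimal plan from $s_0$ is at least as long as the machine's run.*
2. *If the machine does not halt, then in every $\eta$-perturbation of $I$, every optimal plan from $s_0$ is infinite and none is eventually periodic.*

*Proof.* First modify the machine so that after each step it executes a marked instruction and then a delay loop of increasing length. Minsky's simulation supplies the extra counters. Halting is unaffected. If the run is infinite, the marked instruction occurs infinitely often with unbounded gaps.

Apply the construction to the modified machine. Lemma 3 gives everything except the claim about periodicity. The tokens' current line is computed from the plan by a finite automaton. An eventually periodic plan would therefore give an eventually periodic sequence of lines, which the unbounded gaps exclude. $\square$

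Since membership in $\mathcal H$ can be confirmed when it holds, the membership problem for rational instances is exactly as hard as the halting problem.

**Corollary 1** *Fix $\beta_0$ and $\eta$ as in Theorem 1, and consider the instances $I$ it produces.*

*(a) No algorithm, even a randomized one, decides for every $I$ whether a uniformly random member of $N_\eta(I)$ is in $\mathcal H$ with success probability at least $2/3$. The same is true of deciding whether that member has an optimal deterministic finite-state controller.*

*(b) For every computable function $f$ there is an $I$ with $N_\eta(I)\subseteq\mathcal H$ such that, throughout $N_\eta(I)$, every optimal plan from $s_0$ is longer than $f(|S|)$.*

*Proof.* An instance in $\mathcal H$ has an optimal finite-state controller, namely its table of plans. A deterministic finite-state controller that never observes produces an eventually periodic plan. So throughout $N_\eta(I)$, both questions in (a) have the answer "yes" exactly when the machine halts.

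Given an algorithm as in (a), enumerate its finite computations. Each reads finitely many digits and random bits, and so has a computable probability. Stop when the computations giving one answer have total probability greater than $1/2$. This must happen, and that answer decides the halting problem.

If (b) failed for $f$, every halting machine would halt within $f(|S|)$ steps, where $|S|$ is computable from the machine. This would also decide the halting problem. $\square$

Part (b) shows that distance from the boundary of the class, measured with the support fixed, gives no computable bound on the size of the table that Hansen's algorithm must produce.

### 3.7 The boundary of the class

Theorem 1 uses a different model for each machine. We now look at the shape of $\mathcal H$ near a single model. A set of reals is *effectively open* if it is the union of a computably enumerable family of open intervals with rational endpoints.

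**Theorem 2** *Fix $\beta_0$ and $\eta$ as in Theorem 1. For every effectively open $W\subseteq\mathbb R$ there is an instance $I$ of the same form, with two distinguished transition probabilities $p$ and $q$, such that an $\eta$-perturbation of $I$ is in $\mathcal H$ if and only if $\log q/\log p\in W$.*

*Proof.* Use counters 1 and 2 to simulate as many ordinary counters as needed. For $k=1,2,\dots$, the machine does the following.

It tests counter 3 repeatedly until the report is "zero", which leaves that counter in $(-1,1)$. It then adds $\xi$ to the counter $k$ times. It again tests until the report is "zero", counting the number $j$ of positive reports. Both loops terminate, and $|k\xi-j|<2$ however the ambiguous tests are resolved. The machine halts if $[(j-2)/k,(j+2)/k]$ lies inside an interval listed in the first $k$ steps of the enumeration of $W$.

If $\xi\in W$, every run halts. If $\xi\notin W$, none does. Lemma 3 completes the proof. $\square$

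**Corollary 2** *Fix $\beta_0$ and $\eta$ as in Theorem 1. For every $\theta\in(0,1)$ there is an instance $I$ with the following properties.*

*(a) Every member of $N_\eta(I)$ with computable data is in $\mathcal H$. Nevertheless, $\mathcal H$ occupies less than a fraction $\theta$ of the volume of $N_\eta(I)$, and all the rest is boundary of $\mathcal H$.*

*(b) An algorithm for membership that never answers incorrectly terminates on less than a fraction $\theta$ of $N_\eta(I)$.*

*(c) The fraction occupied by $\mathcal H$ is not a computable number, and no algorithm decides membership correctly for almost every member of $N_\eta(I)$.*

*Proof.* We use a classical cover of the computable reals (Kreisel & Lacombe, 1957). Choose a positive rational $w<\eta\theta/2$. For each $e\ge1$, ask the $e$-th program for a rational approximation with error at most $w2^{-e}$. If it returns a number, list the open interval of radius $2w2^{-e}$ around that number. The union $W$ contains every computable real and has length at most $4w$. Apply Theorem 2 to $W$.

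(a) If $p$ and $q$ are computable, so is $\xi$. Hence $\mathcal H$ contains every computable member and is dense in $N_\eta(I)$, and every point outside it is a boundary point.

Under the uniform distribution, $q$ is independent of $p$ and uniform on an interval of length $2\eta$. Also $|\partial\xi/\partial q|=1/(q|\ln p|)>1$. So $\xi\in W$ with probability at most $4w/(2\eta)<\theta$.

(b) Outside a null set, the finitely many digits read by a terminating computation are shared by some rational member of $N_\eta(I)$. That member is in $\mathcal H$. So an algorithm that never errs can answer "no" only on a null set.

(c) Let $\nu$ be the distribution of $\xi$. It has no atoms and is computable on rational intervals. Suppose $\nu(W)$ were computable. For a rational interval $J$, both $\nu(W\cap J)$ and $\nu(W\setminus J)$ can be approximated from below. Their sum is $\nu(W)$, so both would be computable.

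Start with a closed rational interval containing the support of $\nu$. Repeatedly choose a closed half $J$ with $\nu(W\cap J)<\nu(J)$. These intervals converge to a computable real. That real lies in the open set $W$, so eventually $J\subseteq W$, a contradiction.

Finally, an algorithm that is correct almost everywhere would compute $\nu(W)$. Enumerating its finite computations would approximate both $\nu(W)$ and $1-\nu(W)$ from below. $\square$

## 4 Example

The tie-seeking behavior can be seen without any counter machine. Take a source state and two absorbing bins, $+$ and $-$. Under either blind action the source keeps $9/10$ of its mass. The remainder goes to bin $+$ under action $a$ and to bin $-$ under action $b$. Action $b$ pays 1 in bin $+$ and $-1$ in bin $-$. All other blind rewards are zero, the observation cost is 2, and the discount factor is $1/200$.

Consider any $10^{-3}$-perturbation. From each state, the return of any plan is within $\varepsilon=1/50$ of the unperturbed reward of its first action. So $O$ is never optimal, and (1) holds when $Q(v,\cdot)$ denotes the best value of a plan with a given first action.

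Let $m,x_+,x_-$ be the masses of the source and the bins, and put $d_\pm=r(\pm,b)-r(\pm,a)$. The advantage of $b$ over $a$ is within $2\varepsilon m$ of
$$y=x_+d_++x_-d_-.$$
Starting from the source, $y=0$ and $m=1$. Lemma 1, with $\gamma=1$, shows that $|y|\le m/2$ forever along every optimal plan. Since $m\to0$, the final bin masses satisfy
$$x_+/x_-=-d_-/d_+.$$

An optimal plan thus measures the perturbed rewards to infinite precision and records the result in the bins. For fixed transition probabilities, the countably many eventually periodic plans produce only countably many ratios $x_+/x_-$. Hence almost every perturbation of this three-state problem has no optimal deterministic finite-state controller.

## 5 Conclusion

Hansen's class cannot be recognized, and small changes to the numerical data do not help if they preserve which transitions are possible. Problems a fixed distance inside the class can have optimal intervals beyond any computable bound. Near a single model, the boundary of the class can occupy nearly all the volume. Sufficient conditions for membership remain useful, but no test can both confirm and refute membership on almost all instances of every support.

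The construction depends on probability that comes to rest and stays there, so the theorems do not cover perturbations that introduce new transitions. Its instances are artificial, and the late decisions in them have very small effects on value. What they show is that discounting, which makes optimal values stable and easy to approximate, does not make the structure of an optimal policy decidable, even for generic data on a given support.
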